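\documentclass[reqno]{amsart}
\usepackage{amsfonts, amsmath, amsthm, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bz}{{\bf z}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\title[Eigenvalues and the expected characteristic polynomial]{Estimates for random matrices with independent entries via the zeros of the expected characteristic polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\lambda$ be the vector of ordered eigenvalues of a Hermitian $N\times N$ matrix $X$ with independent entries, and $\bz$ the vector of ordered zeros of $\E\det(x-X)$. No structure is imposed on the means or on the variance profile. If the entries are $L$-Lipschitz functions of standard Gaussian vectors, we prove that $\PP(\|\lambda-\bz\|_\infty>\epsilon)\le 2Ne^{-c\epsilon^2/L^2}$ and $\E\|\lambda-\bz\|_2^2\le CNL^2$ with absolute constants. Both orders are optimal in this class. Up to constants, the estimate of Dette and Imhof for $\beta$-Hermite ensembles with $\beta\ge1$ is a special case. For arbitrarily distributed entries within distance $K$ of their means, we show that with high probability $\|\lambda-\bz\|_\infty^2\le CK^2\ln N\cdot\ln(2+\sigma^2/(K^2\ln N))$, where $\sigma^2$ is the largest row sum of the variances. The error is thus $o(\sigma)$ under the optimal condition $\sigma\gg K\sqrt{\ln N}$.
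\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a Hermitian random matrix of size $N\ge2$ whose entries $X_{ij}$, $i\le j$, are independent and square integrable. Its expected characteristic polynomial $p(x):=\E\det(x-X)$ has only real zeros. One may therefore compare the vector $\lambda=(\lambda_1\ge\ldots\ge\lambda_N)$ of the eigenvalues of $X$ with the deterministic vector $\bz=(z_1\ge\ldots\ge z_N)$ of the zeros of $p$. Here are three examples.

\smallskip
(1) {\bf Hermite ensembles:} Let $X$ be tridiagonal with standard normal diagonal entries and $X_{i,i+1}\sim\chi_{\beta(N-i)}/\sqrt2$. By Dumitriu and Edelman \cite{DE}, $\lambda$ has a density proportional to
$e^{-\|x\|_2^2/2}\prod_{i<j}(x_i-x_j)^\beta$.
The three-term recurrence shows that $\bz/\sqrt\beta$ consists of the zeros of the Hermite polynomial of degree $N$ for the weight $e^{-x^2}$. Dette and Imhof \cite{DI} proved, in the form quoted in \cite{V}, that
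\begin{equation}\label{dette}
\PP(\|\lambda-\bz\|_\infty>\epsilon)\le 4Ne^{-\epsilon^2/18}.
\end{equation}
Voit \cite{V} derived estimates for $\|\lambda-\bz\|_2$ from the central limit theorem for $\beta\to\infty$. They are stronger when $\beta$ is large relative to $N$.

\smallskip
(2) {\bf Randomly signed graphs:} Put independent uniform signs on the edges of a graph, and let $X$ be the signed adjacency matrix. Then $p$ is the matching polynomial of the graph \cite{GG}, which is real-rooted by \cite{HL}. Marcus, Spielman and Srivastava \cite{MSS} showed that $\lambda_1\le z_1$ for at least one choice of signs, and constructed bipartite Ramanujan graphs in this way. Their argument gives no information on a typical choice.

\smallskip
(3) {\bf Inhomogeneous and deformed matrices:} Let $X=A+W$ with a deterministic $A$ and centered entries $W_{ij}$. This covers band matrices, spiked models and inhomogeneous random graphs. If all off-diagonal variances are $1$, then $p=\exp(-\frac12\frac{d^2}{dx^2})\det(x-A)$. Individual eigenvalues have been located very precisely under mean-field assumptions, see e.g.~\cite{EYY}. Without such assumptions, the theory of \cite{BBH, BH} describes the spectrum as a set, with an error that grows like a power of the size of the noise $W$.

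\smallskip
In example (1), $X$ typically lies within distance $O(\sqrt{\ln N})$ in operator norm of a deterministic matrix with spectrum $\bz$, and this explains (\ref{dette}). In examples (2) and (3) the noise may have norm of order $\sqrt N$, and no such explanation is available.

We show that the comparison of $\lambda$ with $\bz$ is nevertheless a general principle. By Theorem \ref{main-lip}, the estimate (\ref{dette}) holds, with other absolute constants, for every matrix whose independent entries are $1$-Lipschitz functions of standard Gaussian vectors. Theorem \ref{main-bdd} treats arbitrary bounded entries at the price of a logarithmic factor, and Corollary \ref{main-cor} needs only second moments. The estimates apply to all eigenvalues simultaneously, whether they lie in the bulk, at an edge, or are outliers. For independent entries they also sharpen the universality theorem of Brailovskaya and van Handel \cite{BH}. For the Hermite ensembles themselves we do not improve on \cite{DI} or \cite{V}.

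As in \cite{MSS}, we study conditional expectations of the characteristic polynomial. We reveal the entries in continuous time, so that the zeros move from $\bz$ to $\lambda$ like a Dyson Brownian motion with correlated noise. The difficulty is to bound the drift which all the other zeros exert on a given one, uniformly in $N$. This is achieved by the deterministic inequalities of Section \ref{sec-res}, which hold for every mean and every variance profile.

\section{Estimates for matrices with independent entries}

We first fix notation and recall two known facts. For $X$ as above put
$$A:=\E X,\qquad s_{ij}:=\E|X_{ij}-A_{ij}|^2,\qquad S:=(s_{ij}),\qquad \sigma^2:=\max_i\sum_j s_{ij}.$$
The letters $C,c$ denote positive absolute constants which may change from line to line, $\|\cdot\|$ is the operator norm, and $E_{ij}$ are the matrix units. For a complex matrix variable $Z$ we write $\partial_{ij}:=\partial/\partial Z_{ij}$, $\partial_i:=\partial_{ii}$, and $\im Z:=(Z-Z^*)/(2{\rm i})$. The determinant is linear in each row and each column, and
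\begin{equation}\label{swap}
\partial_{ji}\partial_{kj}\det=-\partial_j\partial_{ki}\det\qquad(i\ne j).
\end{equation}
The following lemma is a variant of results of Godsil and Gutman \cite{GG} and of Heilmann and Lieb \cite{HL}.

\begin{lemma}\label{stable}
The polynomial $P(Z):=\E\det(Z-X)$ satisfies
\begin{equation}\label{def-P}
P(Z)=\prod_{i<j}(1-s_{ij}\partial_i\partial_j)\det(Z-A),
\end{equation}
and $P(Z)\ne0$ if $\im Z$ is positive definite. In particular, $p(x)=P(xI)$ has only real zeros, and $\bz=\bz(A,S)$ depends only on $A$ and the off-diagonal part of $S$.
\end{lemma}

\begin{proof}
Let $W=X-A$. Averaging over $W_{ij}$, $i<j$, amounts to applying the operator
$\E(1-W_{ij}\partial_{ij})(1-\overline{W_{ij}}\partial_{ji})=1+s_{ij}\partial_{ij}\partial_{ji}$, while the diagonal of $W$ averages out. Now (\ref{swap}) with $k=i$ gives (\ref{def-P}).

The function $\det(Z-A)$ has no zero with $\im Z>0$. Let $F$ be any polynomial with this property which is affine in each diagonal variable, and fix $Z$ with $\im Z>0$. We show that $F-s_{ij}\partial_i\partial_jF\neq0$ at $Z$, where we may assume $\partial_i\partial_jF(Z)\ne0$. For some $\delta>0$,
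$$F(Z+aE_{ii}+bE_{jj})=F+a\,\partial_iF+b\,\partial_jF+ab\,\partial_i\partial_jF\ne0\qquad(\im a,\ \im b>-\delta).$$
Divide by $a$ and let $a\to{\rm i}\infty$. By Hurwitz's theorem, $\partial_iF+b\,\partial_i\partial_jF\ne0$ for $\im b>-\delta$, so $\partial_iF/\partial_i\partial_jF$ lies in the open upper half-plane. Taking $b=0$, we see that $F/\partial_iF$ does too. The product of two such numbers is not in $[0,\infty[$.
\end{proof}

\begin{lemma}\label{bvh}
If $|X_{ij}-A_{ij}|\le K$ for all $i,j$, then for $u>0$,
$$\PP\bigl(\|X-A\|>C(\sigma+K\sqrt u)\bigr)\le CNe^{-u}.$$
\end{lemma}

\begin{proof}
For real symmetric matrices this is due to Bandeira and van Handel \cite[Corollary 3.12 and Remark 3.13]{BaH}. In the complex case, write $X-A=V+V^*$ with $V=V_1+{\rm i}V_2$ and real upper triangular $V_1,V_2$, and apply the real case to $\bigl(\begin{smallmatrix}0&V_r\\V_r^T&0\end{smallmatrix}\bigr)$ for $r=1,2$.
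\end{proof}

Our main results are the following two estimates.

\begin{theorem}\label{main-lip}
Let $X_{ij}=F_{ij}(g_{ij})$ for $i\le j$, where the $g_{ij}$ are independent standard Gaussian vectors in $\mathbb R^m$, and the $F_{ij}:\mathbb R^m\to\mathbb C$ are $L$-Lipschitz and real-valued for $i=j$. Then
\begin{equation}\label{exp-moment}
\frac1N\sum_{k=1}^N\E\exp\Bigl(c\,\frac{(\lambda_k-z_k)^2}{L^2}\Bigr)\le2.
\end{equation}
In particular, $\E\|\lambda-\bz\|_2^2\le CNL^2$, and for all $\epsilon>0$,
\begin{equation}\label{sup-est}
\PP(\|\lambda-\bz\|_\infty>\epsilon)\le2Ne^{-c\epsilon^2/L^2}.
\end{equation}
\end{theorem}

\begin{theorem}\label{main-bdd}
Assume that $|X_{ij}-A_{ij}|\le K$ for all $i,j$. Then for all $u\ge\ln N$,
\begin{equation}\label{bdd-est}
\PP\Biggl(\|\lambda-\bz\|_\infty>CK\sqrt{u\,\ln\Bigl(2+\frac{\sigma^2}{K^2u}\Bigr)}\Biggr)\le CNe^{-u}.
\end{equation}
\end{theorem}

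Theorem \ref{main-lip} covers all real or complex Gaussian entries with $s_{ij}\le L^2$. It also covers example (1) for $\beta\ge1$, because the law $\chi_\nu$ with $\nu\ge1$ has a log-concave density with respect to $N(0,1)$ and is hence a $1$-Lipschitz image of it \cite{C}. Diagonal matrices with $N(0,L^2)$ entries have $\bz=0$. They show that the orders $L\sqrt N$ and $L\sqrt{\ln N}$ for the two norms cannot be lowered.

For a graph of maximal degree $d$, Theorem \ref{main-bdd} says that with probability at least $1-C/N$ each eigenvalue of a random signing is within $C\sqrt{\ln N\cdot\ln(2+d/\ln N)}$ of the corresponding zero of the matching polynomial. In general, the error is $o(\sigma)$ as soon as $\sigma/(K\sqrt{\ln N})\to\infty$.

Neither this condition nor the factor $\sqrt{\ln N}$ can be improved, as the block construction of Seginer \cite{Se} shows. Take a random signing of $\lfloor N/n\rfloor$ disjoint complete graphs on $n=\lfloor\sqrt{\ln N}\rfloor$ vertices. With probability tending to one, some block has only positive signs, so that $\lambda_1\ge n-1$. On the other hand, $z_1\le2\sqrt n$ by Corollary \ref{lipschitz} below. Now fix $D>0$ and add one randomly signed block of size $\lfloor D\ln N\rfloor$ with diagonal entries $-N$. Then $K=1$ and $\sigma^2\sim D\ln N$, while the error is still at least $(1-o(1))\sigma/\sqrt D$.

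By truncation we obtain a result without any assumption beyond square integrability.

\begin{corollary}\label{main-cor}
Let $M^2:=\E\max_{i,j}|X_{ij}-A_{ij}|^2>0$. Then
\begin{equation}\label{cor-est}
\E\|\lambda-\bz\|_\infty\le CM\sqrt{\ln N\cdot\ln\Bigl(2+\frac{\sigma^2}{M^2\ln N}\Bigr)}\le CM\ln N.
\end{equation}
The same bounds hold for $\E\|\lambda-\lambda'\|_\infty$, where $\lambda'$ is the ordered spectrum of any Hermitian matrix with independent Gaussian entries having the same means and variances as those of $X$.
\end{corollary}

The closest earlier result is Theorem 2.5 of \cite{BH}. It holds for general sums of independent random matrices. For independent entries with $|X_{ij}-A_{ij}|\le K$, it bounds the expected Hausdorff distance between the spectra of $X$ and of its Gaussian model by
\begin{equation}\label{bh}
C\bigl(K^{1/3}\sigma^{2/3}(\ln N)^{2/3}+K\ln N\bigr).
\end{equation}
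This is $o(\sigma)$ for $\sigma\gg K(\ln N)^2$. Corollary \ref{main-cor} removes the first term of (\ref{bh}), reaches the threshold $\sigma\gg K\sqrt{\ln N}$, and compares the eigenvalues index by index. For entries bounded by $1$, the concentration estimates for $\lambda_k$ of Alon, Krivelevich and Vu \cite{AKV} and of Meckes \cite{Me} have widths of order $k$ and $\sqrt k$, respectively, and do not identify the center.

We conjecture that the factor $\ln(2+\sigma^2/(K^2u))$ in (\ref{bdd-est}) can be omitted. Our proof does not give this.

\section{Estimates for the averaged resolvent}\label{sec-res}

In this section, $A$ is any Hermitian matrix and $S$ any symmetric matrix with nonnegative entries and zero diagonal. Every such pair arises from some $X$. With $P$ as in (\ref{def-P}), put
$$G_{ij}:=\frac{\partial_{ji}P}{P},\qquad H_{ij}:=\frac{\partial_i\partial_jP}{P}.$$
Thus $P(Z)G(Z)=\E\operatorname{adj}(Z-X)$, and $G(Z)=(Z-A)^{-1}$ if $S=0$. Unless an argument is displayed, all functions are evaluated at $Z=zI$ with $\eta:=\im z>0$. We write $y_i:=-\im G_{ii}$.

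\begin{lemma}\label{basic}
\begin{enumerate}
\item[\rm(1)] If $\im Z\ge\eta I$ and $v$ is a unit vector, then $g:=v^*G(Z)v$ satisfies $\eta|g|^2\le-\im g$. In particular, $|g|\le1/\eta$.
\item[\rm(2)] $G(zI)=\sum_kR_k/(z-z_k)$ with positive semidefinite matrices $R_k$ such that $\sum_kR_k=I$ and $\tr R_k=1$.
\item[\rm(3)] $0<y_j\le1/\eta$, and both $\sum_i|G_{ij}|^2$ and $\sum_i|G_{ji}|^2$ are at most $y_j/\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{stable}, $P(Z+avv^*)=P(Z)(1+ag)\neq0$ for $\im a>-\eta$. Hence $g=0$ or $\im(1/g)\ge\eta$, which is (1).

The rational function $v^*G(zI)v$ is real on $\mathbb R$ and behaves like $1/z$ at infinity. By (1), its poles are simple with positive residues. As $\tr G=p'/p$, we obtain (2) by splitting the residue at a multiple zero into equal parts.

For a unit vector $v$, the Cauchy--Schwarz inequality gives
$$|v^*Ge_j|^2\le\sum_kv^*R_kv\cdot\sum_k\frac{(R_k)_{jj}}{|z-z_k|^2}=\frac{y_j}{\eta},$$
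and likewise for $G^*$. Together with (1) and (2) this proves (3).
\end{proof}

For $i\ne j$ we set
$$Q_{ij}:=-\im(H_{ij}\overline{G_{ii}})/y_i,\qquad \kappa_{ij}:=G_{ii}G_{jj}-H_{ij}=-\partial_jG_{ii}.$$

\begin{lemma}\label{two-by-two}
We have
\begin{gather}
Q_{ij}\ge\eta^2|H_{ij}|^2,\qquad\sum_{j\ne i}s_{ij}Q_{ij}\le1,\qquad\sum_{j\ne i}|\kappa_{ij}|\le4/\eta^2,\label{rows}\\
|\im H_{ij}|\le\sqrt{y_iy_j}\,\bigl(\sqrt{Q_{ij}}+\sqrt{Q_{ji}}\bigr),\label{imH}\\
|H_{ij}|\le\sqrt{Q_{ij}Q_{ji}}+3\sqrt{|\kappa_{ij}|}\,\bigl(\sqrt{Q_{ij}}+\sqrt{Q_{ji}}\bigr).\label{absH}
\end{gather}
\end{lemma}

\begin{proof}
The derivative $\partial_iP$ is the polynomial (\ref{def-P}) of the pair $(A,S)$ with row and column $i$ deleted. Marking the quantities of this pair by $(i)$, we have $H_{ij}=G_{ii}G^{(i)}_{jj}$. So by Lemma \ref{basic},
$$Q_{ij}=|G_{ii}|^2y_j^{(i)}/y_i\ge\eta|H_{ij}|^2/y_i\ge\eta^2|H_{ij}|^2.$$
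Let $P^\circ$ be obtained from $P$ by setting row and column $i$ of $S$ to zero. Since $\partial_i^2P^\circ=0$, we have $P=P^\circ-\sum_js_{ij}\partial_i\partial_jP^\circ$ and $\partial_iP=\partial_iP^\circ$. Thus
$$1/G_{ii}=1/G^\circ_{ii}-\sum_{j\neq i}s_{ij}G^{(i)}_{jj}.$$
Taking imaginary parts gives $y_i/|G_{ii}|^2\ge\sum_{j\ne i}s_{ij}y_j^{(i)}$, the second claim in (\ref{rows}). If $D$ is diagonal with $\|D\|\le1$, then $|G_{ii}(zI+\zeta D)|\le2/\eta$ for $|\zeta|\le\eta/2$. Cauchy's estimate yields $|\sum_jD_{jj}\partial_jG_{ii}|\le4/\eta^2$, and hence the third claim.

Now abbreviate $H=H_{ij}$ and $\kappa=\kappa_{ij}$. For real $b$, the number
\begin{equation}\label{moebius}
G_{ii}(zI+bE_{jj})=\frac{G_{ii}+bH}{1+bG_{jj}}=G_{ii}-\frac{b}{1+bG_{jj}}\,\kappa
\end{equation}
has nonpositive imaginary part. By the first expression,
$$-y_i+b\,\im(H+G_{ii}\overline{G_{jj}})-b^2y_jQ_{ji}\le0\qquad(b\in\mathbb R),$$
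so $|\im(H+G_{ii}\overline{G_{jj}})|\le2\sqrt{y_iy_jQ_{ji}}$. Exchanging $i$ and $j$ and adding gives (\ref{imH}).

In the second expression of (\ref{moebius}), $b/(1+bG_{jj})$ runs through a dense subset of the circle with center ${\rm i}/(2y_j)$ and radius $1/(2y_j)$. Hence $|\kappa|-\re\kappa\le2y_iy_j$, and therefore
\begin{equation}\label{imkappa}
|\im\kappa|\le2\sqrt{y_iy_j|\kappa|}.
\end{equation}
All complex numbers $h,g,g'$ satisfy $\im(hg)\im(hg')=|h|^2\im g\,\im g'+\im h\,\im(hgg')$. For $h=H$, $g=\overline{G_{ii}}$ and $g'=\overline{G_{jj}}$ this reads
$$y_iy_jQ_{ij}Q_{ji}=y_iy_j|H|^2+\im H\cdot\im(H\bar\kappa).$$
We use $|\im(H\bar\kappa)|\le|\im H||\kappa|+|H||\im\kappa|$ together with (\ref{imH}) and (\ref{imkappa}). With $q:=\sqrt{|\kappa|}(\sqrt{Q_{ij}}+\sqrt{Q_{ji}})$ we obtain $|H|^2\le Q_{ij}Q_{ji}+q^2+2q|H|$, which implies (\ref{absH}).
\end{proof}

For given $S$, the matrices $A$ for which $p$ has simple zeros are dense. Indeed, the discriminant belonging to $A+\theta\diag(1,\ldots,N)$ is a polynomial in $\theta$ which is nonzero for large $\theta$.

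\begin{lemma}\label{residues}
Let $p$ have simple zeros, and fix $k$. Let $r_i:=(R_k)_{ii}$, and let $h_{ij}$ be the residue of $H_{ij}$ at $z_k$. Then for all numbers $t_{ij}\ge0$,
$$\sum_{i<j}\sqrt{s_{ij}}\,|h_{ij}|\,t_{ij}\le\Bigl(\sum_{i<j}(r_i+r_j)t_{ij}^2\Bigr)^{1/2}.$$
\end{lemma}

\begin{proof}
By (\ref{imH}), $(\im H_{ij})^2\le(y_i+y_j)(y_iQ_{ij}+y_jQ_{ji})$. So (\ref{rows}) gives
$$\sum_{i<j}\sqrt{s_{ij}}\,|\im H_{ij}|\,t_{ij}\le\Bigl(\sum_{i<j}(y_i+y_j)t_{ij}^2\Bigr)^{1/2}\Bigl(\sum_iy_i\Bigr)^{1/2}.$$
Take $z=z_k+{\rm i}\eta$, multiply by $\eta$, let $\eta\to0$, and use $\sum_ir_i=1$.
\end{proof}

\begin{corollary}\label{lipschitz}
For any two pairs $(A,S)$ and $(A',S')$,
$$\|\bz(A,S)-\bz(A',S')\|_\infty\le\|A-A'\|+2\max_i\Bigl(\sum_j\bigl(\sqrt{s_{ij}}-\sqrt{s'_{ij}}\bigr)^2\Bigr)^{1/2}.$$
\end{corollary}

\begin{proof}
Interpolate $A$ and the $\sqrt{s_{ij}}$ linearly. By continuity we may assume that the zeros are simple at one endpoint, and then they are simple at all but finitely many times. Comparing residues in $\dot p/p=-\tr(G\dot A)-\sum_{i<j}\dot s_{ij}H_{ij}$ gives $\dot z_k=\tr(R_k\dot A)+\sum_{i<j}\dot s_{ij}h_{ij}$. Now apply Lemmas \ref{basic}(2) and \ref{residues}.
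\end{proof}

For $S=0$ one has $\partial_jG=-GE_{jj}G$. This identity fails in general, and the next lemma replaces it. The proof uses the fact, familiar from the Lloyd model \cite{Ll}, that averaging over a Cauchy potential shifts the spectral parameter.

\begin{lemma}\label{cauchy}
For each $k$, \ $\sum_{i,j}|\partial_jG_{ik}|^2/y_j\le4y_k/\eta^2$.
\end{lemma}

\begin{proof}
Let $h:=\eta/2$, let $\zeta_1,\ldots,\zeta_N$ be independent with density $h/(\pi(x^2+h^2))$, and put
$$Y:=G\bigl((z-{\rm i}h)I+\diag(\zeta_1,\ldots,\zeta_N)\bigr)e_k.$$
By Lemma \ref{basic}(1), $Y$ is bounded and holomorphic when the $\zeta_j$ range over the closed upper half-plane. Averaging over $\zeta_j$ therefore replaces $\zeta_j$ by ${\rm i}h$. Lemma \ref{basic}(3) for the pair $(A-\diag(\zeta_j),S)$ thus gives
$$\E\|Y\|_2^2\le-\E\im Y_k/h=y_k/h.$$
Put $a_j:=\zeta_j-{\rm i}h$. As $P$ and $PG$ are affine in $Z_{jj}$,
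$$\E(Y\,|\,\zeta_j)=G(zI+a_jE_{jj})e_k=Ge_k+\omega_j\,\partial_jGe_k,\qquad\omega_j:=\frac{a_j}{1+a_jG_{jj}}.$$
The function $\omega_j$ of $\zeta_j$ is also bounded and holomorphic in the closed upper half-plane, so $\E\omega_j=0$. A direct computation shows that $\im\omega_j=y_j|\omega_j|^2-h|1-\omega_jG_{jj}|^2$. Hence
$$y_j\,\E|\omega_j|^2=h\,\E|1-\omega_jG_{jj}|^2\ge h.$$
The vectors $\E(Y|\zeta_j)-\E Y$ are the projections of $Y$ to mutually orthogonal subspaces of $L^2$. Therefore
$\sum_j(h/y_j)\|\partial_jGe_k\|_2^2\le\E\|Y\|_2^2\le y_k/h$.
\end{proof}

We can now prove the central deterministic estimate. The absolute values in it are taken entrywise, and neither $N$ nor $\sigma$ appears.

\begin{proposition}\label{key}
If $s_{ij}\le1$ for all $i,j$, then
$$\bigl\|\bigl(\sqrt{s_{ij}}\,|G_{ij}|\bigr)_{i,j}\bigr\|\le1+\frac2\eta\qquad\text{and}\qquad\bigl\|\bigl(s_{ij}|H_{ij}|\bigr)_{i,j}\bigr\|\le1+\frac{12}\eta.$$
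\end{proposition}

\begin{proof}
We use the Schur test: if $b_{ij},b'_{ij}\ge0$, the row sums of $(b_{ij})$ are at most $B$, and the column sums of $(b'_{ij})$ are at most $B'$, then $\|(\sqrt{b_{ij}b'_{ij}})\|\le\sqrt{BB'}$. By (\ref{absH}) and $s_{ij}\le1$,
$$s_{ij}|H_{ij}|\le\sqrt{s_{ij}Q_{ij}\cdot s_{ij}Q_{ji}}+3\sqrt{s_{ij}Q_{ij}\cdot|\kappa_{ij}|}+3\sqrt{|\kappa_{ij}|\cdot s_{ij}Q_{ji}}.$$
As $\kappa_{ij}=\kappa_{ji}$, the second claim follows from (\ref{rows}).

For the first claim, we take expectations in $(Z-X)\operatorname{adj}(Z-X)=\det(Z-X)I$. Let $W=X-A$. The cofactor $\operatorname{adj}(Z-X)_{jk}=\partial_{kj}\det(Z-X)$ does not involve the entry $(i,j)$, and for $i\ne j$ it is affine in the entry $(j,i)$. Hence, by (\ref{swap}),
$$\E\bigl(W_{ij}\operatorname{adj}(Z-X)_{jk}\bigr)=-s_{ij}\partial_{ji}\partial_{kj}P=s_{ij}\partial_j(PG_{ik}),$$
where both sides vanish for $i=j$. We conclude that
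$$((zI-A)G)_{ik}-\sum_js_{ij}\bigl(G_{jj}G_{ik}+\partial_jG_{ik}\bigr)=\delta_{ik}.$$
Multiply by $\overline{G_{ik}}$, sum over $i$, and take imaginary parts. With $\nu_i:=\sum_js_{ij}y_j$ and $J_k:=\sum_i\nu_i|G_{ik}|^2$, the Cauchy--Schwarz inequality and Lemma \ref{cauchy} give
$$\eta\|Ge_k\|_2^2+J_k=y_k+\im\sum_{i,j}s_{ij}\overline{G_{ik}}\,\partial_jG_{ik}\le y_k+\frac2\eta\sqrt{J_ky_k}.$$
Thus $J_k\le(1+2/\eta)^2y_k$. Rows with $\nu_i=0$ vanish and can be omitted. The Schur test with $b_{ik}=s_{ik}y_k/\nu_i$ and $b'_{ik}=\nu_i|G_{ik}|^2/y_k$ completes the proof.
\end{proof}

\section{Estimates for the motion of the zeros}

The drift of a single zero is singular when two zeros meet, so we work with smoothed zeros. For $T>0$ put
$$f(x):=\frac1{1+e^{-x/T}},\qquad w(x):=f'(x)=\frac1{4T\cosh^2(x/2T)}.$$
For a monic real polynomial $p$ with zeros $z_1,\ldots,z_N$ in the strip $|\im z|<T$, define $\mu_k=\mu_k(p)\in\mathbb R$ by
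\begin{equation}\label{def-mu}
\Phi(p,\mu_k)=k-\tfrac12,\qquad\text{where}\quad\Phi(p,\mu):=\sum_lf(z_l-\mu).
\end{equation}
The function $\Phi$ is real. It is smooth in $\mu$ and the coefficients of $p$, being a contour integral of $f(z-\mu)p'(z)/p(z)$. Since $\re w>0$ in the strip, $\Phi$ decreases in $\mu$ from $N$ to $0$ with negative derivative. Hence $\mu_k$ is well defined and smooth on this open set of polynomials. We write $\mu(p)=(\mu_1,\ldots,\mu_N)$.

\begin{lemma}\label{smoothing}
If $p$ has the real zeros $z_1\ge\ldots\ge z_N$, then $\|\mu(p)-\bz\|_q\le Tq(4N)^{1/q}$ for $q\ge1$. In particular, $\|\mu(p)-\bz\|_\infty\le eT\ln(4N)$.
\end{lemma}

\begin{proof}
Let $J$ be uniform on $\{1,\ldots,N\}$, and let $\Lambda$ be independent of $J$ with distribution function $f$. Define the decreasing function $g$ on $]0,1[$ by $\PP(z_J+\Lambda>g(v))=v$. Then $\mu_k=g((k-\frac12)/N)$. On one half of the interval $](k-1)/N,k/N[$ we have $|g-z_k|\ge|\mu_k-z_k|$. Since the monotone coupling of two laws on $\mathbb R$ minimizes the $L^q$-distance,
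$$\frac1{2N}\|\mu(p)-\bz\|_q^q\le\sum_k\int_{(k-1)/N}^{k/N}|g(v)-z_k|^q\,dv\le\E|\Lambda|^q\le2(Tq)^q.$$
For the last claim take $q=\ln(4N)$.
\end{proof}

We now let the pair $(A,S)$ move. Let $B_e$, $e=(i,j)$ with $i\le j$, be independent Brownian motions in $\mathbb R^m$. Consider continuous processes $A(t)$, $S(t)$, $0\le t\le\tau$, of Hermitian and real symmetric matrices, respectively, with
\begin{equation}\label{dynamics}
dA_e=a_e\cdot dB_e\quad(i\le j),\qquad ds_e=b_e\cdot dB_e-|a_e|^2dt\quad(i<j).
\end{equation}
Here $a_e\in\mathbb C^m$ (real for $i=j$) and $b_e\in\mathbb R^m$ are progressively measurable, and $|\cdot|$ is the Euclidean norm. Let $p_t$ be the polynomial $p$ of the pair $(A(t),S(t))$.

\begin{proposition}\label{motion}
Let $\alpha(t)\le\gamma(t)$ be deterministic with $\Theta:=\int_0^\tau\alpha\gamma\,dt<\infty$. Assume that $|a_e|\le\alpha$ for all $e$, and that for all off-diagonal $e$,
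$$0\le s_e\le1,\qquad|a_e|\le\gamma\sqrt{s_e},\qquad|b_e|\le\alpha\sqrt{s_e}.$$
Then for all $k$ and all $T,u>0$,
$$\PP\Bigl(|\mu_k(p_\tau)-\mu_k(p_0)|>C\Theta\bigl(1+1/T\bigr)+\sqrt{18\,\Theta u}\Bigr)\le2e^{-u}.$$
\end{proposition}

\begin{proof}
\emph{Step 1: the polynomial has no drift.} By (\ref{def-P}), $\partial P/\partial A_{ij}=-\partial_{ij}P$ and $\partial P/\partial s_{ij}=-\partial_i\partial_jP$. Two derivatives in the same row annihilate $P$. So in It\^o's formula the only drift terms are $|a_e|^2(\partial_{ij}\partial_{ji}+\partial_i\partial_j)P$ for $i<j$, and they vanish by (\ref{swap}). Hence, coefficientwise,
$$dp_t(z)=-p_t(z)\sum_eU_e(z)\cdot dB_e,$$
where
$$U_{(i,i)}:=a_{(i,i)}G_{ii},\qquad U_e:=a_eG_{ji}+\overline{a_e}\,G_{ij}+b_eH_{ij}\quad(e=(i,j),\ i<j).$$
For a component $U$ of some $U_e$, let $\dot\mu_U$ and $\ddot\mu_U$ be the first two derivatives of $\mu_k(p-\delta pU)$ at $\delta=0$, where $p=p_t$. By It\^o's formula, $\mu_k(p_t)$ has the drift $\frac12\sum_U\ddot\mu_U$, and its quadratic variation grows at the rate $\sum_U\dot\mu_U^2$. In view of the exponential inequality for continuous martingales, it suffices to prove that at each time
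\begin{equation}\label{goal}
\sum_U\dot\mu_U^2\le9\alpha^2,\qquad\Bigl|\sum_U\ddot\mu_U\Bigr|\le C\alpha\gamma(1+1/T).
\end{equation}
For fixed $S,a_e,b_e$ both sums are continuous in $A$, so we may assume that $p$ has simple zeros. Then
$$U_e(z)=\sum_l\frac{u_{el}}{z-z_l}\quad\text{with}\quad u_{el}\in\mathbb R^m,\qquad\text{and we put}\quad c_{ln}:=\sum_eu_{el}\cdot u_{en}.$$

\emph{Step 2: the covariances.} We claim that for all $l,n$ and all $z$ with $|\im z|=\eta>0$,
\begin{equation}\label{cov}
|c_{ln}|\le9\alpha^2,\qquad\Bigl|\sum_n\frac{c_{ln}}{z-z_n}\Bigr|\le C\alpha\gamma(1+1/\eta).
\end{equation}
Let $r_i$ and $h_{ij}$ be as in Lemma \ref{residues} for the zero $z_l$. Since $R_l\ge0$,
\begin{equation}\label{u-bound}
|u_{(i,i)l}|\le\alpha r_i,\qquad|u_{el}|\le2|a_e|\sqrt{r_ir_j}+\alpha\sqrt{s_{ij}}\,|h_{ij}|\quad(e=(i,j),\ i<j).
\end{equation}
Lemma \ref{residues} with $t_{ij}=\sqrt{s_{ij}}|h_{ij}|$ and $r_i+r_j\le1$ give $\sum_{i<j}s_{ij}h_{ij}^2\le1$. Hence $\sqrt{c_{ll}}\le3\alpha$, and the first claim follows by the Cauchy--Schwarz inequality.

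For the second claim we may take $\im z>0$, as the $c_{ln}$ are real. The sum in question is $\sum_eu_{el}\cdot U_e(z)$. The diagonal $e$ contribute at most $\alpha^2/\eta$. For the other $e$,
$$|U_e|\le\alpha\,t_{ij}\qquad\text{with}\quad t_{ij}:=|G_{ij}|+|G_{ji}|+\sqrt{s_{ij}}\,|H_{ij}|.$$
By $|a_e|\le\gamma\sqrt{s_{ij}}$, $\sum_ir_i=1$ and Proposition \ref{key}, the first summand in (\ref{u-bound}) contributes at most
$$2\alpha\gamma\sum_{i<j}\sqrt{r_ir_j}\,\sqrt{s_{ij}}\,t_{ij}\le C\alpha\gamma(1+1/\eta).$$
Lemma \ref{basic}(3) and (\ref{rows}) give $\sum_{j\ne i}t_{ij}^2\le9/\eta^2$ for each $i$. So by Lemma \ref{residues}, the second summand contributes at most $3\alpha^2/\eta$. This proves (\ref{cov}).

\emph{Step 3: the derivatives.} Let $U=\sum_lu_l/(z-z_l)$ be one component, and put $x_l:=z_l-\mu$. Write $w[x,y]:=(w(x)-w(y))/(x-y)$ and $w[x,x]:=w'(x)$. Integrating by parts along a contour around the zeros, we get
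\begin{align*}
\Phi(p-\delta pU,\mu)-\Phi(p,\mu)&=-\frac1{2\pi{\rm i}}\oint w(z-\mu)\ln(1-\delta U(z))\,dz\\
&=\delta\sum_lw(x_l)u_l+\frac{\delta^2}2\sum_{l,n}w[x_l,x_n]u_lu_n+O(\delta^3).
\end{align*}
Now take $\mu=\mu_k$ and $\Omega:=\sum_lw(x_l)$. Implicit differentiation of (\ref{def-mu}) gives $\Omega\dot\mu_U=\sum_lw(x_l)u_l$ and
$$\Omega\ddot\mu_U=\sum_{l,n}w[x_l,x_n]u_lu_n-2\dot\mu_U\sum_lw'(x_l)u_l+\dot\mu_U^2\sum_lw'(x_l).$$
We sum over $U$ and use $|c_{ln}|\le9\alpha^2$ and $|w'|\le w/T$. This yields the first part of (\ref{goal}), and
\begin{equation}\label{second-der}
\Bigl|\sum_U\ddot\mu_U\Bigr|\le\frac1\Omega\Bigl|\sum_{l,n}c_{ln}w[x_l,x_n]\Bigr|+\frac{27\alpha^2}T.
\end{equation}

\emph{Step 4: the interaction term.} For $x\in\mathbb R$ put
$$\phi_x(\zeta):=\frac12e^{-(x-\zeta)^2/T^2}\Bigl(1+\frac{w(\zeta)}{w(x)}\Bigr).$$
Then $\phi_x(x)=1$, and $w(x)\phi_x(y)$ is symmetric in $x,y$. Consequently the divided differences satisfy
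\begin{equation}\label{split}
w[x,y]=w(x)\,\phi_x[x,y]+w(y)\,\phi_y[y,x].
\end{equation}
For $|\im\zeta|\le T$ we have $|w(\zeta)|\le2w(\re\zeta)\le2w(x)e^{|x-\re\zeta|/T}$. Thus $\phi_x$ has Gaussian decay in this strip. If $\Gamma$ denotes the oriented boundary of the strip, then
$$\phi_x[x,y]=\frac1{2\pi{\rm i}}\int_\Gamma\frac{\phi_x(\zeta)\,d\zeta}{(\zeta-x)(\zeta-y)},\qquad\int_\Gamma\frac{|\phi_x(\zeta)|}{|\zeta-x|}\,|d\zeta|\le C.$$
By (\ref{cov}) with $z=\zeta+\mu_k$ and $\eta=T$, it follows that $|\sum_nc_{ln}\phi_{x_l}[x_l,x_n]|\le C\alpha\gamma(1+1/T)$ for every $l$. So by (\ref{split}) and $c_{ln}=c_{nl}$,
$$\Bigl|\sum_{l,n}c_{ln}w[x_l,x_n]\Bigr|\le C\,\Omega\,\alpha\gamma(1+1/T).$$
Together with (\ref{second-der}), this proves (\ref{goal}).
\end{proof}

It remains to reveal the entries of $X$ by processes of the form (\ref{dynamics}). For Theorem \ref{main-lip} we use the martingale from the Skorokhod embedding of Bass \cite{Ba}. For Theorem \ref{main-bdd} we use Eldan's stochastic localization \cite{El}.

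\begin{proof}[Proof of Theorem \ref{main-lip}]
By scaling let $2L^2=1$, so that $|\nabla F_e|\le1$ almost everywhere. Take $g_e=B_e(1)$, let $\E_t$ be the conditional expectation given the Brownian motions up to time $t\le1$, and put
$$A_e(t):=\E_tX_e,\qquad s_e(t):=\E_t|X_e-A_e(t)|^2.$$
Then $p_0$ has the zeros $\bz$, and $p_1$ has the zeros $\lambda$. By the Clark--Ocone formula, (\ref{dynamics}) holds with
$$a_e=\E_t\nabla F_e(g_e),\qquad b_e=2\re\,\E_t\bigl(\overline{(X_e-A_e(t))}\,\nabla F_e(g_e)\bigr).$$
Hence $|a_e|\le1$ and $|b_e|\le2\sqrt{s_e}$, and $s_e\le1-t$ by the Gaussian Poincar\'e inequality. Gaussian integration by parts gives
$$a_e=(1-t)^{-1}\E_t\bigl((X_e-A_e(t))(B_e(1)-B_e(t))\bigr),$$
so $|a_e|^2\le s_e/(1-t)$ by Bessel's inequality. Thus Proposition \ref{motion} applies with $\tau=1$, $\alpha=2$, $\gamma=2/\sqrt{1-t}$ and $\Theta=8$.

Let $q\ge2$ and choose $T:=q^{-1/2}$. Proposition \ref{motion} gives $\E|\mu_k(p_1)-\mu_k(p_0)|^q\le(C\sqrt q)^q$ for each $k$. Applying Lemma \ref{smoothing} to $p_0$ and $p_1$, we obtain
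$$\E\|\lambda-\bz\|_q^q\le N(C\sqrt q)^q\qquad(q\ge2).$$
The exponential series now yields (\ref{exp-moment}). The other two claims follow from $x\le e^x$ and from Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main-bdd}]
By scaling let $K=1/2$, so that each entry takes values in a set of diameter at most $1$. We may assume that these sets are finite. Indeed, the conditional expectations of $X_e$ with respect to finer and finer finite partitions converge to $X_e$ almost surely and in $L^2$. They keep $A$ and $K$ and do not increase $\sigma$, and $\lambda$ and $\bz$ converge.

For each $e$, identify $\mathbb C$ with $\mathbb R^2$ and let the weights $\pi_e(x)$ of the law of $X_e$ evolve by
$$d\pi_e(x)=\pi_e(x)\,\frac{\langle x-A_e,dB_e\rangle}{\sqrt{s_e+1/N}},$$
where $A_e$ and $s_e$ are the current mean and variance of $\pi_e$. The coefficients are smooth near the simplex and sum to zero, and each weight is a stochastic exponential. So the solution exists for all times and is a martingale of probability vectors. The processes for different $e$ are independent.

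Let $\Sigma_e$ be the current $2\times2$ covariance matrix of $\pi_e$, which has trace $s_e$. Then (\ref{dynamics}) holds, with the second equation valid for diagonal $e$ as well, where
$$|a_e|^2=\frac{\tr\Sigma_e^2}{s_e+1/N},\qquad b_e=\frac{\sum_x\pi_e(x)|x-A_e|^2(x-A_e)}{\sqrt{s_e+1/N}}.$$
Since $s_e^2/2\le\tr\Sigma_e^2\le s_e^2$ and $|x-A_e|\le1$, we have
$$\tfrac12(s_e-1/N)\le|a_e|^2\le s_e\le1,\qquad|b_e|\le\sqrt{s_e}.$$
Thus Proposition \ref{motion} applies with $\alpha=\gamma=1$, and by Gronwall's lemma
\begin{equation}\label{decay}
\E s_e(t)\le e^{-t/2}s_e(0)+1/N.
\end{equation}

Put $\ell:=\ln(2+\sigma^2/(K^2u))$, $\tau:=2\ell$ and $T:=\sqrt{\ell/u}$. As $\sigma^2\le NK^2$ and $u\ge\ln N$, we have $\ln2\le\ell\le Cu$. Proposition \ref{motion} and Lemma \ref{smoothing} show that with probability at least $1-2Ne^{-u}$,
\begin{equation}\label{first-part}
\|\bz(A(\tau),S(\tau))-\bz\|_\infty\le2eT\ln(4N)+C\tau(1+1/T)+\sqrt{18\tau u}\le C\sqrt{\ell u}.
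\end{equation}

By (\ref{decay}), each row sum $\xi_i:=\sum_js_{ij}(\tau)$ has mean at most $u+1$. Its summands are independent with values in $[0,1]$, so $\E e^{\xi_i}\le e^{2(u+1)}$. Hence $\max_i\xi_i\le3u+2\le Cu$ with probability at least $1-Ne^{-u}$.

Given the processes up to time $\tau$, sample the entries independently from the laws $\pi_e(\tau)$. By the martingale property the resulting matrix has the law of $X$, and we call it $X$. On the event $\max_i\xi_i\le Cu$, Lemma \ref{bvh} gives $\|X-A(\tau)\|\le C\sqrt u$ with conditional probability at least $1-CNe^{-u}$. Since $\lambda=\bz(X,0)$, Corollary \ref{lipschitz} then yields
$$\|\lambda-\bz(A(\tau),S(\tau))\|_\infty\le\|X-A(\tau)\|+2\max_i\sqrt{\xi_i}\le C\sqrt u.$$
This and (\ref{first-part}) prove (\ref{bdd-est}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{main-cor}]
Let $W=X-A$, $W'_e:=W_e{\bf 1}_{\{|W_e|>2M\}}$ and $\tilde X:=X-W'$. By Markov's inequality, $\PP(\max_e|W_e|\le2M)\ge3/4$. The events that $e$ is the only index with $|W_e|>2M$ are disjoint. So by independence, $M^2\ge\frac34\sum_e\E|W'_e|^2$, and in particular $\E\|W'\|\le CM$.

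The standard deviations of $X_e$ and $\tilde X_e$ differ by at most $(\E|W'_e|^2)^{1/2}$. Let $\tilde\lambda$ and $\tilde\bz$ belong to $\tilde X$. Corollary \ref{lipschitz} gives
$$\E\|\lambda-\tilde\lambda\|_\infty+\|\bz-\tilde\bz\|_\infty\le CM.$$
The entries of $\tilde X$ lie within $4M$ of their means and have variances at most $s_{ij}$. Integrating (\ref{bdd-est}) for $\tilde X$ gives the first inequality in (\ref{cor-est}). The second follows from $\sigma^2\le NM^2$.

Finally, the Gaussian matrix has the same vector $\bz$ by Lemma \ref{stable}. As $s_{ij}\le M^2$, it satisfies (\ref{sup-est}) with $L=M$, and so $\E\|\lambda'-\bz\|_\infty\le CM\sqrt{\ln N}$.
\end{proof}

\end{document}
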